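# The Streaming Complexity of Finding a Dense Subgraph with Sparse Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miyauchi and Kakimura proposed to detect a community by maximizing its density minus $\alpha$ times its average cut size. For $\alpha=0$ this is the densest subgraph problem, which can be approximated arbitrarily well in one pass with near-linear memory. We ask how much memory the cut term costs.

Fix a rational $\alpha>0$, and consider insertion-only streams of $n$-vertex graphs with polynomially bounded integer weights. For every fixed $p$, we show that the space complexity of constant-factor approximation in $p$ passes is
$$n^{1+1/(2^{p+1}-1)\pm o(1)}.$$
The exponent is thus $4/3$ for one pass and $8/7$ for two. With near-linear space, $\Theta(\log\log n)$ passes are necessary and sufficient. Our algorithm runs in polynomial time. Our lower bound is unconditional and also applies to estimating the optimal value. Finding an approximate solution in one pass requires $\Omega(n^{4/3})$ bits even on unweighted graphs.

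**KEYWORDS:** Community detection; densest subgraph; graph streams; communication complexity

## 1 INTRODUCTION

A good community has many edges inside and few edges leaving it. The densest subgraph problem rewards only the first property, and Miyauchi and Kakimura [16] extended it to reward both. Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices and positive edge weights. For $S\subseteq V$, let $w_{\rm in}[S]$ and $w_{\rm cut}[S]$ be the total weights of the edges with two endpoints and with one endpoint in $S$, respectively. For $\alpha\ge0$, define
$$f_\alpha(S)=\frac{w_{\rm in}[S]-\alpha\cdot w_{\rm cut}[S]}{|S|}.$$

**Problem 1** (Dense subgraph with sparse cut [16]). *Find a nonempty $S\subseteq V$ that maximizes $f_\alpha(S)$.*

The linear programming and flow algorithms for the densest subgraph problem extend to Problem 1 [16]. It is natural to expect the same of its algorithms for massive graphs. On unweighted graphs, a densest subgraph can be approximated within $1+\varepsilon$ in one pass, using a random sample of $\tilde O(n/\varepsilon^2)$ edges [8, 15].

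The numerator of $f_\alpha$, however, is a difference. Its two terms may nearly cancel, and then small relative errors in them decide which community looks best. This leads to our question: *how much memory, and how many passes, does the cut term cost?*

### 1.1 Our Contribution

Fix a rational $\alpha>0$ and put
$$\theta_p=1+\frac1{2^{p+1}-1}.$$
The following results concern randomized algorithms for insertion-only streams with polynomially bounded integer weights. They hold for $1\le p\le\log\log n$ and $0<\gamma\le\sqrt n$.

- (i) We give a polynomial-time $p$-pass algorithm that approximates Problem 1 within a factor $1+\gamma$ using $\tilde O(n+\min\{n^2,(n/\gamma)^{\theta_p}\})$ bits (Theorem 1).
- (ii) We prove that $\min\{n^2,(n/\gamma)^{\theta_p}\}/n^{o(1)}$ bits are necessary, whether the output is a set or only an estimate of the optimal value (Theorem 2).
- (iii) We prove that finding a constant-factor approximate solution in one pass requires $\Omega(n^{4/3})$ bits on unweighted graphs (Theorem 3).

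**Table 1: Consequences of (i) and (ii), up to factors $n^{o(1)}$.**

| Passes | 1 | 2 | 3 | fixed $p$ |
|---|---|---|---|---|
| Space for a constant factor | $n^{4/3}$ | $n^{8/7}$ | $n^{16/15}$ | $n^{\theta_p}$ |
| Best factor in $\tilde O(n)$ space | $n^{1/4}$ | $n^{1/8}$ | $n^{1/16}$ | $n^{1/2^{p+1}}$ |

(i) The algorithm assigns each edge to one of its endpoints and counts the assigned weights exactly. Only the edges that leave a set from their assigned endpoint must then be estimated by sampling. Each pass yields an assignment with less such weight at the optimal set. We cannot afford to store the assignment, so we compute it on demand by inserting each arriving edge into the previous sample.

(ii) We build a subgraph that acts as a table with about $N^2$ entries on about $N$ vertices. An address presented with total weight $Nb$ produces the corresponding entry with total weight about $N\sqrt b$. Chaining $p$ tables encodes pointer chasing. As a by-product, we obtain a lower bound for approximating minimum $s$–$t$ cuts (Corollary 2).

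(iii) For one pass, a random bipartite graph and a clique suffice. We do not prove the multi-pass bound for unweighted graphs.

### 1.2 Related Work

Streaming algorithms for $\alpha=0$ were developed in [4, 8, 15], and Liu et al. [14] recently refined the logarithmic factors. For $\alpha>0$, Huang et al. [13] treat Problem 1 as a supermodular ratio problem whose numerator can be negative, and point out that this matters for approximation algorithms. Sukeda et al. [19] use peeling for a related objective in modularity density maximization. We know of no earlier streaming bounds specific to $\alpha>0$.

Preserving all cuts within $1+\varepsilon$ requires $\Omega(n/\varepsilon^2)$ bits [1], although the global minimum cut can be approximated in one pass with $\tilde O(n/\varepsilon)$ bits [7]. Assadi et al. [2] prove multi-pass lower bounds for exact weighted minimum $s$–$t$ cuts. The closest result in form is the lower bound $n^{1+1/(2^p-1)-o(1)}$ for maximal independent sets [3]. Like that work, we pack blocks into a Ruzsa–Szemerédi graph [5, 18], a tool brought to streaming by Goel et al. [9]. Our blocks store table entries, whereas theirs are recursive instances.

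Several other ingredients have known origins. The exchangeability argument in Lemma 3 is the leave-one-out argument of learning theory [12]. Simulating computation by flows with geometrically decreasing capacities goes back to [10]. Hadamard matrices were used to encode bits in cut values in [6]. We also use local decoding of Reed–Muller codes [20] and pointer chasing [11, 17], and include proofs of the forms we need.

## 2 DENSE SUBGRAPH WITH SPARSE CUT IN A STREAM

The set $V$ is known in advance. Each edge appears once per pass, together with its weight, and the order is the same in every pass. We assume $E\neq\emptyset$ and integer weights at most $n^5$; any larger fixed power would do. Algorithms must succeed with probability at least $2/3$, and the output is computed from the final memory state.

Logarithms are binary, and $\tilde O$ hides powers of $\log n$. Constants may depend on $\alpha$, and $n$ is sufficiently large.

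Let $d(v)$ be the weighted degree of $v$, let $W=w_{\rm in}[V]$, and let $\mathrm{OPT}=\max_S f_\alpha(S)$. Note that $\mathrm{OPT}\ge f_\alpha(V)=W/n$. Put $\lambda=1+2\alpha$ and $\mu=\alpha/\lambda$. Since $\sum_{v\in S}d(v)=2w_{\rm in}[S]+w_{\rm cut}[S]$, we have
$$f_\alpha(S)=\lambda\,\frac{g(S)}{|S|},\qquad\text{where}\quad g(S)=w_{\rm in}[S]-\mu\sum_{v\in S}d(v).\tag{1}$$
Thus a set earns the weight of its edges and pays $\mu d(v)$ for each vertex $v$.

## 3 STREAMING ALGORITHM

Let $K$ be a positive integer, $s=K^2$, and $L=1+\ln(2n)$. Fix an optimal set $S^*$ and put $\beta^*=g(S^*)/|S^*|$.

### 3.1 The Initial Assignment

We divide $E$ into a stored part $E_0$ and a part $E_1$ in which each edge has an *owner*, which is one of its endpoints. The *load* of a vertex is the weight it owns.

When an edge $e$ arrives, let $W'$ be the total weight seen so far, including $w_e$. If some endpoint can own $e$ without its load exceeding $W'/K$, give $e$ to the first such endpoint. Otherwise put $e$ in $E_0$. Call the resulting assignment $o_1$. This deterministic rule can be replayed in every pass.

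**Lemma 1.** *Every load under $o_1$ is at most $W/K$, and $|E_0|=O(s\log n)$.*

PROOF. The first claim is immediate. For the second, consider the phase in which $2^i\le W'<2^{i+1}$. At most $4K$ edges of this phase have weight at least $2^i/(2K)$. Any other edge stored in the phase joins two vertices of load greater than $2^i/(2K)$, and there are at most $4K$ such vertices. Hence the phase stores at most $4K+8K^2$ edges. There are $O(\log n)$ phases. $\square$

If $E_1=\emptyset$, we solve the problem exactly. Otherwise let $\omega=w(E_1)/s\le W/s$.

### 3.2 Improving an Assignment

For an assignment $o$ of owners to $E_1$, let $r_o(S)$ be the weight of the edges of $E_1$ whose owner is in $S$ and whose other endpoint is not. Then $g(S)+r_o(S)$ is determined by $E_0$, the degrees and the loads.

Draw $H=(e_1,\dots,e_s)$ independently from $E_1$, with probabilities proportional to the weights. For $0<\eta\le1$, define
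$$\hat r(S)=\omega\cdot\#\{j: o(e_j)\in S,\ e_j\not\subseteq S\},\qquad \tilde g(S)=g(S)+r_o(S)-(1+\eta)\hat r(S).$$
Let $\tilde\beta=\max_{S\ne\emptyset}\tilde g(S)/|S|$, and let $Z$ be the least nonnegative number such that $\tilde g(S)\le g(S)+Z|S|$ for all $S$. Clearly
$$\tilde\beta\le\beta^*+Z,\qquad \mathbb E\,\tilde g(S^*)=g(S^*)-\eta\, r_o(S^*).\tag{2}$$

**Lemma 2.** *For every fixed $o$, we have $\mathbb EZ\le2\omega L/\eta$.*

PROOF. Fix $S$. The variable $X=\hat r(S)/\omega$ is binomial with mean $x=r_o(S)/\omega$. With $\vartheta=\eta/(1+\eta)$,
$$\mathbb E\,e^{\vartheta(x-(1+\eta)X)}\le\exp\big(\vartheta x-(1-e^{-\eta})x\big)\le1.$$
As $\vartheta\ge\eta/2$, it follows that $\Pr[\tilde g(S)-g(S)\ge2\omega y/\eta]\le e^{-y}$. Take $y=|S|(\ln(2n)+t)$ with $t\ge0$, and sum over all nonempty $S$. This gives $\Pr[Z\ge(2\omega/\eta)(\ln(2n)+t)]\le e^{-t}$, and integration proves the claim. $\square$

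Since $\hat r(S)/\omega=\#\{j:o(e_j)\in S\}-\#\{j:e_j\subseteq S\}$, we can write
$$\tilde g(S)=\sum_{v\in S}c_v+\tilde w_{\rm in}[S].$$
Here the $c_v$ are known numbers, and $\tilde w$ is the multigraph consisting of $E_0$ and the sampled edges, each of the latter having weight $(1+\eta)\omega$.

Every set $S$ satisfies $\tilde w_{\rm in}[S]\le\sum_{v\in S}(\tilde\beta-c_v)$. By the max-flow min-cut theorem, we can therefore split the weight of every edge between its endpoints so that each $v$ receives at most $\tilde\beta-c_v$. Compute such a split by a fixed deterministic procedure, and let $\mathcal O_j(H)$ be an endpoint that receives at least half of $e_j$. The weight that $S$ receives from edges leaving $S$ is at most $\tilde\beta|S|-\tilde g(S)$. Hence
$$\omega\cdot\#\{j:\mathcal O_j(H)\in S,\ e_j\not\subseteq S\}\le2\big(\tilde\beta|S|-\tilde g(S)\big).\tag{3}$$

Now draw one uniform index $J\in\{1,\dots,s\}$. For every $e\in E_1$, define the *improved assignment* by
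$$o'(e)=\mathcal O_J(H^{J\to e}),$$
where $H^{J\to e}$ is $H$ with its $J$th entry replaced by $e$.

**Lemma 3.** *For every fixed $o$,*
$$\frac{\mathbb E\,r_{o'}(S^*)}{|S^*|}\le2\left(\eta\,\frac{r_o(S^*)}{|S^*|}+\frac{2\omega L}{\eta}\right).$$

PROOF. Draw $e\in E_1$ proportionally to its weight, independently of $(H,J)$. Then $(H^{J\to e},J)$ has the same distribution as $(H,J)$. Therefore
$$\mathbb E\,r_{o'}(S^*)=w(E_1)\cdot\Pr[\mathcal O_J(H)\in S^*,\ e_J\not\subseteq S^*].$$
This is the expectation of the left-hand side of (3) at $S=S^*$. Apply (3), (2) and Lemma 2. $\square$

### 3.3 The Algorithm

Let $K$ be the least integer with $s=K^2\ge(384\lambda Ln/\gamma)^{\theta_p}$. Let $\eta_i$ be a power of two between $\frac18s^{-1/2^{i+1}}$ and $\frac14s^{-1/2^{i+1}}$.

**Algorithm 1: Iterated reassignment**

**Input:** A stream of $G$, and parameters $p$ and $\gamma$
**Output:** A set and an estimate of OPT

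1. For $i=1,\dots,p$:
   - Make a pass, running the rule of Section 3.1. For each arriving $e\in E_1$, compute $o_1(e),\dots,o_i(e)$ in turn.
   - Record $E_0$, the degrees, the loads of $o_i$, and a fresh sample $H_i$ together with its owners under $o_i$.
   - Draw $J_i$, and let $o_{i+1}$ be the improvement of $o_i$ defined by $(H_i,J_i,\eta_i)$.
2. For $(o_p,H_p,\eta_p)$, compute $\tilde\beta$ and a set $\tilde S$ attaining it. Put $t=\lambda\tilde\beta-\gamma W/(2n)$.
3. Return $(\tilde S,t)$ if $t>W/n$, and $(V,W/n)$ otherwise.

**Theorem 1.** *Fix a rational $\alpha\ge0$. Let $1\le p\le\log\log n$ and $\gamma>0$. There is a polynomial-time $p$-pass algorithm using $\tilde O(n+\min\{n^2,(n/\gamma)^{\theta_p}\})$ bits that, with probability at least $2/3$, outputs a set $S$ and a number $t$ with*
$$\mathrm{OPT}/(1+\gamma)\le t\le f_\alpha(S).$$

PROOF. If $(n/\gamma)^{\theta_p}\ge n^2$, store the graph and solve the problem exactly. Otherwise run Algorithm 1.

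The samples are drawn by $s$ independent weighted reservoirs. To evaluate $o_{i+1}(e)$, we need only $o_i(e)$ and the records of pass $i$. The value $\tilde\beta$, a maximizer and a split are found by Dinkelbach's iteration, using $O(n)$ maximum flow computations on numbers of $O(\log n)$ bits. The time is thus polynomial, and the space is $\tilde O(n+s)$.

Let $R_i=\mathbb E\,r_{o_i}(S^*)/|S^*|$. We claim that $R_i\le64LWs^{-1+1/2^i}$. For $i=1$ this follows from Lemma 1. If it holds for $i$, then
$$\eta_iR_i+2\omega L/\eta_i\le32LWs^{-1+1/2^{i+1}},\tag{4}$$
and Lemma 3 gives the claim for $i+1$.

For $i=p$, the right-hand side of (4) equals $32LWs^{-1/\theta_p}\le\delta/6$, where $\delta=\gamma W/(2\lambda n)$. By (2) and Lemma 2, the variables $Z$ and $\beta^*+Z-\tilde\beta$ of the last pass are nonnegative and have expectation at most $\delta/6$. With probability at least $2/3$, both are at most $\delta$. In that event
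$$f_\alpha(\tilde S)\ge\lambda(\tilde\beta-Z)\ge t,\qquad \mathrm{OPT}\le\lambda(\tilde\beta+\delta)=t+\gamma W/n.$$
Consequently $\mathrm{OPT}\le(1+\gamma)\max\{t,W/n\}$, as required. $\square$

## 4 LOWER BOUND

Throughout this section, $\alpha>0$ is a fixed rational, so $0<\mu<1/2$.

### 4.1 From Networks to Graphs

A *network* has nodes with values $c_v$ of either sign and arcs with positive weights $w_{uv}$. Any two nodes are joined by at most one arc. Its *mass* is $\sum_v|c_v|+\sum w_{uv}$, and the *profit* of a node set $X$ is
$$\Phi(X)=\sum_{v\in X}c_v-\sum_{u\in X,\,v\notin X}w_{uv}.$$
Let $d^+(v)$ and $d^-(v)$ be the total weights of the arcs leaving and entering $v$.

**Lemma 4.** *Consider a network with node set $V_0$ of size $k\le n/4$ and mass at most $M$. Put $\beta=6M/(\mu n)$. There is an $n$-vertex weighted graph containing the arcs as undirected edges such that:*

*(a) $g(S)-\beta|S|\le\Phi(S\cap V_0)$ for all $S$;*

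*(b) for every $X\subseteq V_0$, some $S$ of size $2|X|$ has $g(S)-\beta|S|=\Phi(X)$;*

*(c) the remaining edges depend only on $n$, $M$ and the numbers $c_v,d^+(v),d^-(v)$.*

PROOF. Write $d^\pm(v)=d^+(v)+d^-(v)$, and define
$$z_v=\lambda\big(2\beta+|c_v|+d^\pm(v)\big),\qquad u_v=\frac{|c_v|-c_v+d^+(v)+(1-\mu)d^\pm(v)}{\mu}\ge0.$$
Attach a new leaf to each $v\in V_0$ by an edge of weight $z_v$. Call the other $n-2k$ vertices the *ground*. Join each $v\in V_0$ to every ground vertex with weight $u_v/(n-2k)$, omitting edges of weight zero. This gives (c).

Since $\sum_v u_v\le3M/\mu$, ground vertices have degree at most $\beta$. Deleting them from $S$ therefore does not decrease $g(S)-\beta|S|$. Neither does deleting a leaf whose neighbor is outside $S$. Adding the leaf of a vertex $v\in S\cap V_0$ gains $(1-\mu)z_v-\beta\ge0$.

It remains to evaluate a set $X\subseteq V_0$ together with its leaves. Using $1-2\mu=1/\lambda$, a node and its leaf contribute
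$$(1-2\mu)z_v-\mu d^\pm(v)-\mu u_v-2\beta=c_v-d^+(v).$$
Adding the weights of the arcs inside $X$ gives exactly $\Phi(X)$. This proves (a) and (b). $\square$

### 4.2 Computing with Networks

Our networks have two kinds of nodes. A *literal* $\ell$ has value $-\sigma_\ell$, where $\sigma_\ell>0$ is its *price*, and has no outgoing arcs. A *rule* $t$ has a positive value $\rho_t$, its *reward*, and has arcs to literals. For a set $Y$ of literals, put
$$\mathrm{gain}_t(Y)=\max\Big\{0,\ \rho_t-\sum_{\ell\notin Y}w_{t\ell}\Big\}.$$
The largest profit of a set whose literals are $Y$ is $\sum_t\mathrm{gain}_t(Y)-\sum_{\ell\in Y}\sigma_\ell$.

For the analysis, we designate a set $Y^*$ of *true* literals, depending on the input. Each rule $t$ then *charges* nonnegative amounts $\chi_{t\ell}$ to literals, so that
$$\mathrm{gain}_t(Y)\le\sum_{\ell\in Y}\chi_{t\ell}\quad\text{for all }Y,\text{ with equality for }Y=Y^*.\tag{5}$$
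We will ensure that every true literal is charged exactly its price in total, and every false literal at most its price. Summing (5) then shows that
$$\Phi(X)\le-\sum_{\text{literals }\ell\in X}\Big(\sigma_\ell-\sum_t\chi_{t\ell}\Big)\le0\quad\text{for all }X,\tag{6}$$
and that some set whose literals are $Y^*$ has profit zero.

A *bit* $z$ consists of two literals of equal price, written $[z=0]$ and $[z=1]$, or $[z=\pm1]$ when convenient. At most one is true. If neither is, the bit is *undefined*.

A gadget *writes* a bit if it charges the full price to its true literal, if any, and nothing to its false literals. It *loads* a bit by $x$ if it charges nothing to its true literal and at most $x$ to each false literal. The internal literals of each gadget will satisfy the requirement preceding (6). Gadgets can therefore be composed, provided every bit is written once and its total load is at most its price.

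An *implication* of weight $\sigma$ is a rule with reward $\sigma$ and arcs of weight $\sigma$ to its premises and its conclusion. Its gain is $\sigma$ if all these literals are in $Y$, and zero otherwise. If all premises are true, the conclusion will be true, and we charge $\sigma$ to it. Otherwise we charge $\sigma$ to one false premise. Both choices satisfy (5).

**Lemma 5.** *Suppose that a deterministic branching program with $R$ states computes a bit from defined input bits. For any $\sigma>0$, a gadget with $O(R)$ nodes and mass $O(R\sigma)$ writes this bit at price $\sigma$ and loads each input by $R\sigma$.*

PROOF. Give each state $v$ a literal $[v]$ of price $\sigma$, which is true if the computation visits $v$. The two sinks form the output bit. Use implications of weight $\sigma$: one without premises concluding the initial state, and $[v]\wedge[z=i]\Rightarrow[v']$ for each transition.

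Charge a transition with the wrong value $i$ to $[z=i]$. Each visited state is then charged exactly once, by the implication that enters it. Each unvisited state is charged at most once, by its outgoing transition with the correct value. $\square$

The next gadget moves data without any loss of price.

**Lemma 6.** *Let $(z_v)_{v\in\Gamma}$ be possibly undefined bits indexed by a finite abelian group. Let $y_1,\dots,y_r$ be defined bits, and fix $v_1,\dots,v_r\in\Gamma$ and $\sigma>0$. A gadget with $O(r|\Gamma|)$ nodes and mass $O(r|\Gamma|\sigma)$ writes all the bits $z'_v=z_{v+\sum_i y_iv_i}$ at price $\sigma$. It loads each $z_v$ by $\sigma$ and each $y_i$ by $2|\Gamma|\sigma$.*

PROOF. For $r=1$, use the implications
$$[y_1=i]\wedge[z_{v+iv_1}=j]\Rightarrow[z'_v=j]$$
of weight $\sigma$, for all $v,i,j$. Charge those with the wrong $i$ to $[y_1=i]$. Each literal of the old array is a premise of exactly one remaining implication, and the claim follows. For general $r$, compose $r$ such gadgets. $\square$

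### 4.3 Table Lookup

Let $h$ be a large even integer, and put
$$q=2^h,\qquad N=q^h,\qquad m=h-4,\qquad \nu=h^2+mh+1.$$
Fix $I\subseteq\mathbb F_q$ of size $\lfloor q/h\rfloor$, and let $U=N|I|^m$. Then $U\ge N^22^{-O(h\log h)}$.

**Lemma 7.** *There is a power of two $\Lambda=2^{O(h)}$ with the following property. Let $b=q^e$ for an integer $0\le e\le h$. There is a random map $\mathrm{addr}:[U]\to\{0,1\}^\nu$ such that, for every fixed table $T:[U]\to\{0,1\}^\nu$, with probability at least $1-2^{-h}$ there is a gadget satisfying:*

*(a) it has at most $\Lambda N$ nodes and mass at most $\Lambda N^2$;*

*(b) for every $u$, on input $\mathrm{addr}(u)$ it writes the bits of $T(u)$ at a common price of at least $N\sqrt b/\Lambda$, and loads each input bit by $\Lambda Nb$;*

*(c) $T$ affects only the weights of a fixed set of arcs, and does not affect any $d^+(v)$ or $d^-(v)$.*

*All values and weights are multiples of $1/(2q\sqrt N)$.*

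PROOF. **Addresses.** Let $d=h-e$, $Q=\{0,\dots,q-1\}^d$ and $J=\mathbb F_2^{eh}$. Thus $|J|=b$ and $|Q||J|=N$. Identify $[U]$ with $Q\times J\times I^m$. Choose independent uniform signs $(\xi_j)_{j\in J}$, and let $\mathrm{addr}(x,j,y)$ be the binary representation of $(x,j,y,\xi_j)$. Elements of $\mathbb F_q$ are written in a fixed basis over $\mathbb F_2$.

**Encoding the table.** For each $(x,j)$ and $l\in[\nu]$, interpolate $y\mapsto T(x,j,y)_l$ on $I^m$ by a polynomial over $\mathbb F_q$ with individual degrees less than $|I|$. Its total degree is at most $q-2$, so it sums to zero on every line. Compose it with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends $1$ to $1$. We obtain $P_{x,j,l}:\mathbb F_q^m\to\mathbb F_2$ with
$$T(x,j,y)_l=\bigoplus_{t\in\mathbb F_q\setminus\{0\}}P_{x,j,l}(y+tv)\qquad(y\in I^m,\ v\ne0).\tag{7}$$

Squared Euclidean norms take at most $hq^2$ values on $Q$. Hence some $A\subseteq Q$ of size at least $q^d/(hq^2)$ lies on a sphere centered at the origin. By strict convexity,
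$$a,a',a''\in A\ \text{ and }\ 2a'=a+a''\quad\Longrightarrow\quad a=a'=a''.\tag{8}$$
Since $|A||J|\ge q^{h-3}\ge\nu q^m$, we can fix an injection $[\nu]\times\mathbb F_q^m\to A\times J$. Define $D(x,j,a,i')=(-1)^{P_{x,j,l}(y')}$ if $(a,i')$ is the image of $(l,y')$, and $D(x,j,a,i')=1$ outside the image.

For $x\in Q$, $a\in A$ and $i,i'\in J$, put
$$B(x,a,i,i')=\frac1{\sqrt b}\sum_{j\in J}\xi_j(-1)^{\langle i,j\rangle}D(x,j,a,i').$$
Orthogonality of characters gives
$$\sum_{i\in J}\xi_j(-1)^{\langle i,j\rangle}B(x,a,i,i')=\sqrt b\,D(x,j,a,i').\tag{9}$$
Let $\kappa=2h$. By Hoeffding's inequality, each of the at most $N^2=2^{2h^2}$ entries has $|B|\ge\kappa$ with probability at most $2e^{-2h^2}$. Thus all entries satisfy $|B|<\kappa$ with probability at least $1-2^{-h}$. Assume that they do.

We now build the gadget in three steps. Let its input be $\mathrm{addr}(x,j,y)$, and let $\Gamma=\{-q,\dots,2q-1\}^d$.

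**Step 1: selecting a row.** For $v\in\Gamma$, $i\in J$ and $s\in\{\pm1\}$, write two families of bits at price $2\kappa b$:

- $\mathrm{ask}(v,i,s)$ is $1$ exactly when $x-v\in A$ and $s=\xi_j(-1)^{\langle i,j\rangle}$;
- $\mathrm{act}(v,i)$ is $1$ exactly when $v-x\in A$.

Each is computed by a branching program of size $2^{O(h)}$ that remembers one coordinate, a partial sum of squares and a parity. There are $2^{O(h)}N$ such bits. By Lemma 5, their total load on each address bit is $2^{O(h)}Nb$.

**Step 2: reading the row.** For $v\in\Gamma$ and $i'\in J$, create a bit $\mathrm{out}(v,i')$ of price $\sqrt b$. Its value is $D(x,j,v-x,i')$ if $v-x\in A$, and it is undefined otherwise. For each sign $s'$, create a rule $t(v,i',s')$ with reward $\kappa b$ and the following arcs:

- an arc of weight $\kappa b$ to $[\mathrm{act}(v,i')=1]$;
- an arc of weight $\sqrt b$ to the literal $\ell=[\mathrm{out}(v,i')=s']$;
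- for all $(x',a')\in Q\times A$ with $x'+a'=v$, all $i\in J$ and both signs $s$, a *table arc* of weight $\kappa-ss'B(x',a',i,i')$ to $[\mathrm{ask}(x'-a',i,s)=0]$.

Only the table arcs depend on $T$. Summing their weights over $s$, or over $s'$, cancels $B$. This proves (c). Their total weight is at most $4\kappa N^2$.

If $v-x\notin A$, charge $\kappa b$ to the false literal $[\mathrm{act}(v,i')=1]$. This satisfies (5), and the two rules for $(v,i')$ together charge exactly the price of that literal.

Suppose instead that $v=x+a$ with $a\in A$. Let $F$ be the set of false literals reached by the table arcs of the rule $t=t(v,i',s')$. Such an arc has $x'+a'=x+a$ and $x'-a'=x-a''$ for some $a''\in A$. By (8), it has $a'=a$ and $x'=x$. Thus $F$ consists of the $b$ literals
$$[\mathrm{ask}(x-a,\,i,\,\xi_j(-1)^{\langle i,j\rangle})=0],\qquad i\in J.$$
Write $D=D(x,j,a,i')$. By (9), the arcs to $F$ have total weight $\kappa b-s'D\sqrt b$. Dropping the penalties of the other table arcs and of the arc to the act literal gives
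$$\mathrm{gain}_t(Y)\le\sqrt b\cdot\mathbf 1[s'=D]\cdot\mathbf 1[\ell\in Y]+\sum_{\ell'\in F\cap Y}w_{t\ell'}.$$
Equality holds at $Y^*$, where the gain is $\sqrt b$ if $s'=D$ and zero otherwise. We use these coefficients as charges.

These charges write the bit $\mathrm{out}(v,i')$. A literal of $F$ is charged only by rules with this particular $v$. Summed over $i'$ and $s'$, its charge is $2\kappa b$, which is its price.

**Step 3: decoding.** Identify $\Gamma$ with $\mathbb Z_{3q}^d$, and use Lemma 6 on $\Gamma\times J$ to shift the out bits by $(x,0)$. Position $(a,i')\in A\times J$ now holds $D(x,j,a,i')$ at price $\sqrt b$. Through the fixed injection, these positions contain all the arrays $P_{x,j,l}$. Apply Lemma 6 to each of these arrays to shift it by $y$.

For each $l$ and each line through the origin of $\mathbb F_q^m$, compute the parity of the shifted array over the nonzero points of the line. Use Lemma 5 with at most $2q$ states and price $\sqrt b/(2q)$. The lines partition the nonzero points, so each array bit is loaded by at most its price $\sqrt b$.

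By (7), all programs for the same $l$ compute $T(x,j,y)_l$. Identify their output bits and add the prices. There are at least $q^{m-1}$ lines, so the resulting price is at least $N\sqrt b/(2q^6)$.

The shifts load each address bit by $2^{O(h)}N\sqrt b$. In total, the three steps use $2^{O(h)}N$ nodes and mass $2^{O(h)}N^2$. This proves (a) and (b). The claim about denominators is immediate from the construction. $\square$

### 4.4 Reduction from Pointer Chasing

There are $p+1$ players. Player $0$ holds $u_0\in[U]$. For $1\le i<p$, player $i$ holds $T_i:[U]\to[U]$, and player $p$ holds $T_p:[U]\to\{0,1\}$. Put $u_i=T_i(u_{i-1})$.

In each of $p$ rounds, the players write messages of fixed lengths on a blackboard, in the order $p,p-1,\dots,0$. The last bit written is their guess for $u_p$. Public randomness is allowed.

**Lemma 8.** *On independent uniform inputs, a protocol writing $C$ bits succeeds with probability at most $\frac12+p\sqrt{(C+p\log U)/U}$.*

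PROOF. Fix the public randomness. For $i<p$, let $\Pi_i$ be the blackboard just before player $i$ speaks in round $i+1$. Let $\Pi_p$ be the final blackboard, and put $Y_i=(\Pi_i,u_0,\dots,u_{i-1})$. Let $\delta_i$ be the expected total variation distance between the conditional law of $u_i$ given $Y_i$ and the uniform law. Then $\delta_0=0$, and the success probability is at most $1/2+\delta_p$.

Each value of $Y_{i-1}$ restricts the inputs to a product set, so they remain conditionally independent. Player $i$ is silent between $\Pi_{i-1}$ and $\Pi_i$. Hence $Y_i$ is a function of $Y_{i-1}$ and the inputs other than $T_i$. It follows that $T_i$ has the same law given $Y_i$ as given $Y_{i-1}$.

Let $\epsilon(Y_{i-1},u)\in[0,1]$ be the distance of $T_i(u)$ from uniform under this law. By Pinsker's and Jensen's inequalities,
$$\delta_i=\mathbb E\,\epsilon(Y_{i-1},u_{i-1})\le\delta_{i-1}+\frac1U\sum_u\mathbb E\,\epsilon(Y_{i-1},u)\le\delta_{i-1}+\sqrt{\frac1U\sum_u \mathrm I\big(T_i(u);Y_{i-1}\big)}.$$
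The entries of $T_i$ are independent. The sum of mutual informations is therefore at most the entropy of $Y_{i-1}$, which is at most $C+p\log U$. $\square$

**Theorem 2.** *Fix a rational $\alpha>0$. Let $1\le p\le\log\log n$ and $0<\gamma\le\sqrt n$. Consider a $p$-pass algorithm for graphs with integer weights at most $n^5$ that, with probability at least $2/3$, performs either of the following tasks:*

- *output a number in $[\mathrm{OPT}/(1+\gamma),\mathrm{OPT}]$;*
- *output a set $S$ with $f_\alpha(S)\ge\mathrm{OPT}/(1+\gamma)$.*

*The algorithm uses at least*
$$\min\{n^2,(n/\gamma)^{\theta_p}\}\cdot2^{-O(\sqrt{\log n}\,\log\log n)}$$
*bits of memory.*

PROOF. Let $m_0=\min\{n^2,(n/\gamma)^{\theta_p}\}$ and $\Xi=2^{C_1\sqrt{\log n}\log\log n}$, where $C_1$ is a large constant. Choose the largest even $h$ with $N=2^{h^2}\le\sqrt{m_0}/\Xi$. Since $m_0\ge\sqrt n$, we have $h=\Theta(\sqrt{\log n})$ and $p=O(\log h)$.

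**The network.** Put $b_i=q^{\lfloor h/2^{i-1}\rfloor}$ for $1\le i\le p$. Then
$$b_1=N,\qquad b_{i+1}\le\sqrt{b_i},\qquad \sqrt{b_p}\ge N^{1/2^p}/q.$$
The players publicly draw independent maps $\mathrm{addr}_i$ from Lemma 7, with parameters $b_i$. For $i<p$, gadget $i$ stores the table $u\mapsto\mathrm{addr}_{i+1}(T_i(u))$. Gadget $p$ stores $T_p$, repeated in all $\nu$ output bits. All the gadgets exist with probability at least $1-p2^{-h}$.

Write $\mathrm{addr}_1(u_0)$ at price $\Lambda N^2$, using implications without premises, and feed it to gadget $1$. Multiply all numbers in gadget $i$ by $\Lambda^{-2(i-1)}$, and feed its output to gadget $i+1$. The loads fit the prices, because
$$\Lambda^{-2i}\cdot\Lambda Nb_{i+1}\le\Lambda^{-2(i-1)}\cdot N\sqrt{b_i}/\Lambda .$$

Let $z$ be the first output bit of gadget $p$, and denote its price by $2\Delta$. Its value is $u_p$, and it carries no load. The number $k$ of nodes, an input-independent integer bound $M$ on the mass, and $\Delta$ satisfy
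$$k\le N2^{O(h)},\qquad M\le N^22^{O(h)},\qquad \Delta\ge N^{1+1/2^p}2^{-O(h\log h)}.\tag{10}$$
By (6), every profit is at most $0$, and is at most $-2\Delta$ if the set contains the false literal of $z$. Some set of profit $0$ contains the true literal of $z$ and not the false one.

For the first task, increase the value of $[z=1]$ by $\Delta$. The maximum profit becomes $\Delta$ if $u_p=1$, and remains $0$ otherwise.

For the second task, increase the values of both literals of $z$ by $\Delta$. The maximum profit becomes $\Delta$. Every set of positive profit then contains the true literal of $z$ and not the false one.

**The graph.** For large $C_1$ we have $k\le n/4$, so Lemma 4 applies. By (1), maximum profit $0$ implies $\mathrm{OPT}\le\lambda\beta$. Maximum profit $\Delta$ implies
$$\frac{\mathrm{OPT}}{\lambda\beta}\ge1+\frac{\Delta}{2k\beta}=1+\frac{\mu\Delta n}{12kM}\ge1+\frac{n}{N^{2/\theta_p}}\,2^{-O(h\log h)}>1+\gamma.$$
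Here we used (10), the identity $2/\theta_p=2-1/2^p$, the bound $N^{2/\theta_p}\le n/(\gamma\Xi)$, and a large enough $C_1$.

In the first task, comparing the estimate with $\lambda\beta$ therefore reveals $u_p$. In the second, the output has $f_\alpha(S)>\lambda\beta$. By Lemma 4(a) its nodes have positive profit, which again reveals $u_p$.

Multiplying all weights by an input-independent common denominator makes them integers of size at most $n^2N^{5/2}2^{O(h\log h)}\le n^5$. This does not affect approximation factors.

**The protocol.** Player $i\ge1$ supplies the table arcs of gadget $i$. By Lemmas 7(c) and 4(c), player $0$ can supply all other edges. The players simulate each pass in one round by writing memory states on the blackboard. They succeed with probability at least $2/3-p2^{-h}\ge0.6$.

The protocol writes at most $p(p+1)$ memory states and one answer bit. By Lemma 8, a state has $\Omega(U/p^4)-O(\log U)$ bits. Finally, $U\ge N^22^{-O(h\log h)}$, and $N\ge\sqrt{m_0}\,2^{-O(h)}/\Xi$ by the choice of $h$. $\square$

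**Corollary 1.** *Fix a rational $\alpha>0$ and a constant $\gamma>0$. To approximate Problem 1 on weighted graphs within $1+\gamma$ using $\tilde O(n)$ bits, $\lfloor\log\log n\rfloor$ passes suffice and $(\frac12-o(1))\log\log n$ passes are necessary.*

PROOF. For $p=\lfloor\log\log n\rfloor$ we have $n^{\theta_p}=O(n)$, so Theorem 1 applies. Conversely, Theorem 2 forces $(\log n)/2^{p+1}=O(\sqrt{\log n}\,\log\log n)$. $\square$

**Corollary 2.** *Fix $p\ge1$. Estimating the minimum $s$–$t$ cut value of an undirected graph with polynomially bounded integer weights within a factor $1+n^{-1+1/2^p}$ in $p$ passes requires $n^{2-o(1)}$ bits.*

PROOF. Use the network for the first task, with $m_0=n^2$, and put $c'_v=c_v-(d^+(v)-d^-(v))/2$. Turn each arc into an edge of half its weight. Join $v$ to $s$ if $c'_v>0$ and to $t$ if $c'_v<0$, with weight $|c'_v|$. Pad with isolated vertices and scale to integers.

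Before scaling, the cut $X\cup\{s\}$ has value $C_0-\Phi(X)$, where $C_0=\sum_v\max\{c'_v,0\}\le M$ is known to player $0$. The two possible minimum values thus differ by a factor of at least $1+\Delta/M$. By (10), this exceeds $1+n^{-1+1/2^p}$ for large $C_1$. Conclude with Lemma 8 as before. $\square$

For $p=1$, this accuracy is $1+n^{-1/2}$, at which the global minimum cut needs only $\tilde O(n^{3/2})$ bits [7].

## 5 UNWEIGHTED GRAPHS

**Theorem 3.** *Fix $\alpha>0$ and $\gamma>0$. A one-pass algorithm for unweighted graphs that outputs, with probability at least $2/3$, a set $S$ with $f_\alpha(S)\ge\mathrm{OPT}/(1+\gamma)$ requires $\Omega(n^{4/3})$ bits.*

PROOF. Let $N$ be the largest power of two not exceeding $c_0n^{2/3}$, for a small constant $c_0$. Put $C=\lceil2\alpha\rceil+1$ and $\vartheta=\sqrt N/(20C)$.

**The graph.** Alice holds a uniform matrix $A\in\{\pm1\}^{N\times N}$. She joins each $v\in V_1=[N]$ to the vertices $(i,A_{vi})$, $i\in[N]$, of $V_2=[N]\times\{\pm1\}$. She sends Bob the memory state and all degrees.

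Bob holds a uniformly chosen row $x$ of an $N\times N$ Hadamard matrix. He forms a clique $K$ of size $CN$ from the vertices $(i,x_i)$ and $(C-1)N$ new vertices. Call $V_1\cup V_2\cup K$ the *core*, and define
$$y_v=\begin{cases}N/2&v\in V_1,\\ (|K|-1)/2+\vartheta&v\in K,\\ N&v\in V_2\setminus K.\end{cases}$$
Since $1/\mu=2+1/\alpha$ and $|K|-1\ge2\alpha N$, each core vertex currently has degree at most $y_v/\mu$. Bob raises this degree to $\lceil y_v/\mu\rceil$ by adding edges to the non-core vertices in round-robin order. The graph is simple, and non-core vertices have degree at most $d_0=O(N^2/n)$. Each core vertex has $y_v\le\mu d(v)\le y_v+1$.

**The optimum is large.** Let $S$ consist of $K$ and all $v\in V_1$ with $(Ax)_v>0$. Then
$$g(S)\ge\frac12\sum_v\max\{(Ax)_v,0\}-\frac{N^{3/2}}{20}-(C+1)N.$$
The summands are independent, with mean $(1+o(1))\sqrt{N/(2\pi)}$ and variance at most $N$. With probability $1-o(1)$ their sum exceeds $0.3N^{3/2}$, and then $\mathrm{OPT}=\Omega(\sqrt N)$. For small $c_0$, this gives $\mathrm{OPT}/(1+\gamma)>\lambda d_0$.

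**A good output correlates with $Ax$.** Suppose that $f_\alpha(S)>\lambda d_0$. Deleting a non-core vertex decreases $g$ by at most $d_0$, so the core part of $S$ has positive $g$. Deleting its vertices in $V_2\setminus K$ does not decrease $g$.

Put $X=S\cap K$ and $Y=S\cap V_1$, and let $e(X,Y)$ be the number of edges between them. Then
$$0<g(X\cup Y)\le e(X,Y)-|Y|N/2-\vartheta|X|.$$
This forces $|X|>N/2$. Since $e(X,Y)\le\sum_{v\in Y}(N+(Ax)_v)/2$, we obtain
$$\sum_{v\in Y}(Ax)_v>\frac{N^{3/2}}{20C}.\tag{11}$$

**Counting.** Fix the random bits so that (11) holds with probability at least $0.6$ over $(A,x)$. For at least a $0.2$ fraction of the matrices $A$, it then holds for at least half of the rows $x$.

A fixed message determines Bob's set $Y_x$ for every row $x$. For a fixed collection $\mathcal X$ of at least $N/2$ rows, let $R=\sum_{x\in\mathcal X}\mathbf 1_{Y_x}x^{\mathsf T}$. Orthogonality gives $\|R\|_F^2\le N^3$. If (11) holds throughout $\mathcal X$, then $\langle A,R\rangle>N^{5/2}/(40C)$. By Hoeffding's inequality, a uniform $A$ satisfies this with probability $e^{-\Omega(N^2)}$.

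A union bound over the messages and the at most $2^N$ collections shows that messages have $\Omega(N^2)$ bits. The degrees account for only $O(N\log N)$ of them. Hence the memory has $\Omega(N^2)=\Omega(n^{4/3})$ bits. $\square$

## 6 CONCLUSION

For every fixed rational $\alpha>0$, we have determined the trade-off between passes and space for constant-factor approximation of a dense subgraph with sparse cut in weighted insertion-only streams, up to a factor $n^{o(1)}$. Near-linear space, which suffices in one pass for the densest subgraph problem, now requires $\Theta(\log\log n)$ passes.

Our multi-pass lower bound uses edge weights, so its unweighted counterpart remains open. So does the complexity of estimating only the optimal value on unweighted graphs. Our algorithm also solves flow problems for each arriving edge after the first pass, and it would be useful to obtain the same trade-off with polylogarithmic update time.

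## REFERENCES

[1] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. 2016. On sketching quadratic forms. In *Proc. ITCS '16*.

[2] S. Assadi, Y. Chen, and S. Khanna. 2019. Polynomial pass lower bounds for graph streaming algorithms. In *Proc. STOC '19*.

[3] S. Assadi, C. Konrad, K. K. Naidu, and J. Sundaresan. 2024. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. In *Proc. STOC '24*.

[4] B. Bahmani, R. Kumar, and S. Vassilvitskii. 2012. Densest subgraph in streaming and MapReduce. In *Proc. VLDB '12*.

[5] F. A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. U.S.A.* 32.

[6] Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. P. Woodruff, and J. Zhang. 2024. Tight lower bounds for directed cut sparsification and distributed min-cut. In *Proc. PODS '24*.

[7] M. Ding, A. Garces, J. Li, H. Lin, J. Nelson, V. Shah, and D. P. Woodruff. 2024. Space complexity of minimum cut problems in single-pass streams. arXiv:2412.01143.

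[8] H. Esfandiari, M. Hajiaghayi, and D. P. Woodruff. 2016. Applications of uniform sampling: Densest subgraph and beyond. In *Proc. SPAA '16*.

[9] A. Goel, M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. In *Proc. SODA '12*.

[10] L. M. Goldschlager, R. A. Shaw, and J. Staples. 1982. The maximum flow problem is log space complete for P. *Theor. Comput. Sci.* 21.

[11] S. Guha and A. McGregor. 2008. Tight lower bounds for multi-pass stream computation via pass elimination. In *Proc. ICALP '08*.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.* 115.

[13] Y. Huang, D. F. Gleich, and N. Veldt. 2023. Densest subhypergraph: Negative supermodular functions and strongly localized methods. arXiv:2310.13792.

[14] Y. P. Liu, H.-A. Nguyen, N. G. Singer, and D. P. Woodruff. 2026. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814.

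[15] A. McGregor, D. Tench, S. Vorotnikova, and H. T. Vu. 2015. Densest subgraph in dynamic graph streams. In *Proc. MFCS '15*.

[16] A. Miyauchi and N. Kakimura. 2018. Finding a dense subgraph with sparse cut. In *Proc. CIKM '18*.

[17] N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22.

[18] I. Z. Ruzsa and E. Szemerédi. 1978. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.

[19] I. Sukeda, A. Miyauchi, and A. Takeda. 2022. A study on modularity density maximization: Column generation acceleration and computational complexity analysis. arXiv:2206.10901.

[20] S. Yekhanin. 2012. Locally decodable codes. *Found. Trends Theor. Comput. Sci.* 6.
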